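# A NECESSARY AND SUFFICIENT CONDITION FOR THE BERRY–ESSEEN BOUND FOR REGRESSION M-ESTIMATORS WITH SMOOTH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study M-estimators of location and of linear regression in fixed dimension, with a loss which need not be convex. The regressors are bounded and the errors have a smooth positive density. The score is locally square integrable, and is bounded and Lipschitz near infinity. The estimator is equivariant and, with probability $1-O(N^{-1/2})$, close to a nondegenerate minimum of the risk. We prove that the Berry–Esseen bound $O(N^{-1/2})$ holds if and only if the score is Hölder continuous of order $1/3$ in quadratic mean, and that it then holds in total variation. For $L_p$ regression with smooth symmetric unimodal errors of finite variance, the error of the normal approximation is $O(N^{-1/2})$ if $5/6\le p\le1$, and has the exact order $N^{-(2p-1)/(3-2p)}$ if $1/2<p<5/6$.

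*Mathematics Subject Classification.* Primary 60F05; secondary 62F12, 62J05.

*Key words and phrases.* Berry–Esseen bound, M-estimator, nonconvex loss, $L_p$ regression, total variation, Stein's method.

## 1. Introduction and Main Results

Let $X=(Y,Z)$ be a random vector in $\mathbb R\times\mathbb R^d$, and let $X_1,X_2,\dots$ be independent copies of it. Let $\rho:\mathbb R\to\mathbb R$ be a loss function. We call $\psi=\rho'$ the score. An M-estimator of regression is a minimum point $t_N$ of
$$Q_N(t)=N^{-1}\sum_{i=1}^N\rho(Y_i-Z_i^Tt).$$
The location problem is the case $d=1$, $Z=1$. The target is a minimum point $t_0$ of $Q(t)=\mathbf E\big(\rho(Y-Z^Tt)-\rho(Y)\big)$. Put
$$\varepsilon=Y-Z^Tt_0,\qquad A=Q''(t_0),\qquad \Sigma=\mathbf E\,\psi^2(\varepsilon)ZZ^T .$$
Under weak conditions $T_N=N^{1/2}(t_N-t_0)$ converges in distribution to a centered normal vector $G$ with covariance $A^{-1}\Sigma A^{-1}$, see Huber (1967) and Pollard (1985).

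We determine how much regularity of $\psi$ is needed for this approximation to have the accuracy $N^{-1/2}$. We use a weak and a strong distance,
$$\Delta_N=\sup_{B\ \text{half-space}}\big|\mathbf P\{T_N\in B\}-\mathbf P\{G\in B\}\big|,\qquad V_N=\sup_{B\ \text{Borel}}\big|\mathbf P\{T_N\in B\}-\mathbf P\{G\in B\}\big| .$$

Pfanzagl (1971) proved that $\Delta_N=O(N^{-1/2})$ for criteria with a Lipschitz second derivative. Bentkus, Bloznelis and Götze (1997), whose paper is our starting point, looked for minimal conditions on the score. For a scalar parameter they needed smoothness only of its first two moments, together with a third moment. However, they required $Q_N$ to be convex near $t_0$ with high probability, so that the sign of $Q_N'(t)$ tells on which side of $t$ the minimum lies. Their results cover the $L_p$-medians with $p\ge1$.

For vector parameters, Shao and Zhang (2022) obtained the rate $N^{-1/2}$ on convex sets for smooth criteria, and $N^{-1/2}\ln N$ for Lipschitz scores. Their general inequality, like its refinement by Cai, Yang and Zhang (2026), contains the size of the remainder in the linear approximation of $T_N$. This is already of order $N^{-1/4}$ for a score with one jump. For regression quantiles with a fixed design, Portnoy (2012) approximated the density with relative error $N^{-1/2}\ln^{3/2}N$. Limit laws for $L_p$ regression, including $p<1$, are given by Lai and Lee (2005). We know of no earlier error bound for $p<1$, and of no necessary and sufficient condition on the score.

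Our assumptions concern the *distribution*, the *loss* and the *estimator*.

*Distribution.* The vector $Z$ is bounded. Given $Z=z$, the variable $\varepsilon$ has a positive density $g(y|z)$, three times continuously differentiable in $y$, and
$$\sup_{y,z}\big(|\partial_y^2\ln g(y|z)|+|\partial_y^3\ln g(y|z)|\big)<\infty. \tag{1.1}$$
Normal, logistic, Student and Cauchy errors qualify. We do not assume that $\varepsilon$ and $Z$ are independent, or that a linear model is correct.

*Loss.* The function $\rho$ is locally absolutely continuous and
$$\psi=\psi^{(0)}+\psi^{(1)},\qquad \psi^{(0)}\in L_2(\mathbb R)\text{ has compact support},\quad \psi^{(1)}\text{ is bounded and Lipschitz}. \tag{1.2}$$
Then $Q$ is three times differentiable, and we require that
$$Q'(t_0)=0\quad\text{and}\quad A\text{ is positive definite}. \tag{1.3}$$

*Estimator.* For every sufficiently small $\delta>0$,
$$\mathbf P\Big\{|t_N-t_0|\le\delta,\ \ Q_N(t_N)=\min_{|t-t_0|\le\delta}Q_N(t)\Big\}=1-O(N^{-1/2}). \tag{1.4}$$
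Moreover, whenever $Z_1,\dots,Z_N$ span $\mathbb R^d$,
$$\text{replacing each }Y_i\text{ by }Y_i+Z_i^Tt\text{ replaces }t_N\text{ by }t_N+t. \tag{1.5}$$
For a global minimizer, (1.4) is a consistency condition and (1.5) only restricts the way in which ties are broken.

The regularity of the score is measured by
$$\omega(h)=\sup_{|t|\le h}\|\psi(\cdot+t)-\psi\|_2,\qquad\text{where}\quad \|\zeta\|_q=\sup_y\Big(\int_y^{y+1}|\zeta|^q\Big)^{1/q}.$$
The function $\omega$ is bounded and continuous, and $\omega(0)=0$. For $\alpha\le1$, the relation $\omega(h)=O(h^\alpha)$ is the same as $\mathbf E(\psi(\varepsilon+h)-\psi(\varepsilon))^2=O(|h|^{2\alpha})$.

**Theorem 1.1.** *Assume (1.1)–(1.5). The following statements are equivalent:*
$$\text{(a)}\ \ \omega(h)=O(h^{1/3});\qquad\text{(b)}\ \ \Delta_N=O(N^{-1/2});\qquad\text{(c)}\ \ V_N=O(N^{-1/2}).$$

A monotone score satisfies $\omega(h)=O(h^{1/2})$, so convexity is considerably more than is needed. On the other hand, Example 2.3 shows that convexity cannot simply be deleted from the theorem of Bentkus, Bloznelis and Götze.

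Theorem 1.1 follows from a pair of finite sample inequalities. The letter $c$ stands for positive constants which may depend on $\rho$, on the law of $X$ and on the constants in (1.4), but not on the parameters $N,s,\eta$ below. Further dependence is indicated as in $c(\eta)$.

**Theorem 1.2.** *Assume (1.1)–(1.5). Let $N^{-1/4}\le s\le1$ and $h=sN^{-1/2}$, and suppose that*
$$\omega(t)\le s\,(t/h)^{1/3}\qquad\text{for all }t\ge h. \tag{1.6}$$
*Then*
$$V_N\le c\,s^2, \tag{1.7}$$
*and, for every $0<\eta\le1$,*
$$\omega^2(\eta h)\le c\,\eta^{3/4}s^2+c(\eta)\big(\Delta_N+sN^{-1/4}+s^3\big). \tag{1.8}$$

**Corollary 1.3.** *Assume (1.1)–(1.5) and let $0<\alpha\le1/3$. The following statements are equivalent:*
$$\text{(a)}\ \ \omega(h)=O(h^{\alpha});\qquad\text{(b)}\ \ \Delta_N=O(N^{-\alpha/(1-\alpha)});\qquad\text{(c)}\ \ V_N=O(N^{-\alpha/(1-\alpha)}).$$

**Corollary 1.4.** *Assume (1.1)–(1.5). If $\omega(h)\asymp h^\alpha$ as $h\to0$, where $0<\alpha<1/3$, then $\Delta_N\asymp V_N\asymp N^{-\alpha/(1-\alpha)}$ as $N\to\infty$.*

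The exponents have the following informal explanation. In the variable $u=N^{1/2}(t-t_0)$, a step of length $s$ changes the mean gradient of $NQ_N$ by about $s$, and its random part by about $\omega(sN^{-1/2})$. The criterion therefore looks convex only above the scale at which $\omega(sN^{-1/2})=s$. Theorem 1.2 says that the local minima below this scale cost $s^2$, rather than $s$. For $\omega(h)=h^\alpha$ this is $N^{-\alpha/(1-\alpha)}$, which equals $N^{-1/2}$ at $\alpha=1/3$. The proof of (1.8) detects the discrepancy through a truncated second moment, which is smaller for $T_N$ than for $G$.

In the proof we replace the minimizer by the mean of a Gibbs measure, that is, by a Laplace type estimator in the sense of Chernozhukov and Hong (2003). The two differ by about $s$, but we show that their laws differ only by $s^2$ on smooth functions. We then derive a Stein identity for the Gibbs mean, whose main error term has a definite sign.

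Several tools are borrowed. Expanding a Gibbs measure in one observation is the cavity method, see Talagrand (2011). The bound for the mean effect of one observation on a minimum is the stability argument of Mukherjee, Niyogi, Poggio and Rifkin (2006). Lemma 3.3 rests on an approximate form of the tilt identity of Schulz, Villain, Brézin and Orland (1988). We use Stein's method as in Götze (1991), and conditioning on residuals as in Fisher (1934). The exponent $1/3$, and the use of mollification to locate a loss of a quadratic quantity, have an analogue in Onsager's criterion for conservation of energy, see Constantin, E and Titi (1994).

The translation structure and the smooth density are used throughout. We make no claim about general criteria $f(X,t)$, rough densities or growing dimension.

Section 2 contains applications. The main results are proved in Section 3, and the statements of Section 2 in Section 4.

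## 2. Applications and Examples

In this section $Z$ is bounded, $\mathbf E ZZ^T$ is nonsingular and (1.1) holds. In the examples, $t_N$ is any statistic which satisfies (1.5) and minimizes $Q_N$ over $\mathbb R^d$ whenever the $Z_i$ span $\mathbb R^d$. To obtain one, select a minimizer for the least squares residuals and add the least squares estimator. For nonconvex losses we identify $t_0$ by assuming that
$$\varepsilon\text{ is independent of }Z,\qquad g\text{ is even},\qquad g'(y)<0\ \text{ for }y>0. \tag{2.1}$$

**2.1. Scores with jumps.** A function has finite cubic variation if the sums of the cubed absolute increments along increasing sequences are bounded. Every function of bounded variation has this property.

**Proposition 2.1.** *If (1.1)–(1.5) hold and $\psi^{(0)}$ has finite cubic variation, then $V_N=O(N^{-1/2})$. This bound holds in particular for regression quantiles and for Huber's estimator. Under (2.1) it also holds for the skipped mean, $\rho(y)=\min\{y^2,k^2\}$, and the skipped median, $\rho(y)=\min\{|y|,k\}$, where $k>0$.*

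**2.2. $L_p$ regression, $1/2<p\le1$.** Let $\rho(y)=|y|^p$. The condition $p>1/2$ is the one under which $\Sigma$ is finite. For $p<1$ the score is unbounded, and in the location problem every observation is a local minimum of $Q_N$.

**Proposition 2.2.** *Assume (2.1) and $\mathbf E|\varepsilon|^{2p}<\infty$. If $5/6\le p\le1$, then $V_N=O(N^{-1/2})$. If $1/2<p<5/6$, then*
$$\Delta_N\asymp V_N\asymp N^{-(2p-1)/(3-2p)} .$$

The score has a finite third moment as soon as $p>2/3$. Thus, for $2/3<p<5/6$, the linear part of the estimator satisfies the Berry–Esseen bound, while the estimator does not.

**2.3. A bounded continuous score.**

**Example 2.3.** Let $Z=1$, let $\varepsilon$ be standard normal, and let $0<\alpha<1/3$. Put
$$\psi(y)=\max\{-1,\min\{1,y\}\}+(2^\alpha-1)\,\mathbb I\{1\le|y|\le2\}\sum_{k\ge1}2^{-k\alpha}\sin(2^k\pi y).$$
The score is bounded and continuous, $\mathbf E\psi(\varepsilon-t)$ and $\mathbf E\psi^2(\varepsilon-t)$ are infinitely differentiable, and (1.3) and (1.4) hold. Nevertheless $\Delta_N\asymp N^{-\alpha/(1-\alpha)}$, and the exponent can be arbitrarily close to zero.

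## 3. Proofs

*Proof of Theorem 1.1.* Take $\alpha=1/3$ in Corollary 1.3.

*Proof of Corollary 1.3.* Put $\kappa=\alpha/(1-\alpha)\le1/2$. Clearly (c) implies (b). Under (a) we have $\omega(t)\le Bt^\alpha$ for all $t>0$, with some $B\ge1$. Define $s$ by $s=Bh^\alpha$, where $h=sN^{-1/2}$. This means that
$$s^2=B^{2/(1-\alpha)}N^{-\kappa}. \tag{3.1}$$
Theorem 1.2 applies for large $N$, and (1.7) gives (c).

Now suppose that (a) fails. Fix $\eta$ so small that the first constant in (1.8) satisfies $c\eta^{3/4}\le\eta^{2/3}/2$. Let $B_k$ be the maximum of $\omega(t)t^{-\alpha}$ over $t\ge1/k$, attained at $r_k$. Then $B_k\to\infty$ and $r_k\to0$. Put $h=r_k/\eta$, let $N$ be the least integer with $N^{1/2}h\ge B_kh^\alpha$, and put $s=N^{1/2}h$. Then (1.6) holds. As $k\to\infty$,
$$N\to\infty,\qquad s\sim B_kh^\alpha=\eta^{-\alpha}\omega(\eta h)\to0,\qquad s^2N^{\kappa}\sim B_k^{2/(1-\alpha)}\to\infty .$$
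In particular, eventually $N^{-1/4}\le s\le1$, and $sN^{-1/4}+s^3=o(s^2)$. Since $\eta^{2\alpha}\ge\eta^{2/3}$, (1.8) gives $\Delta_N\ge s^2/c(\eta)$ for large $k$. Hence (b) fails.

*Proof of Corollary 1.4.* Take $s$ from (3.1). For fixed $\eta$ and large $N$ we have $\omega^2(\eta h)\ge\eta^{2/3}s^2/c$ and $sN^{-1/4}+s^3=o(s^2)$. Apply (1.7), and (1.8) with a small fixed $\eta$.

*Proof of Theorem 1.2.* Replacing $(Y,Z)$ by $(\varepsilon,A^{-1/2}Z)$, we assume that $t_0=0$ and $A=I$. For (1.7) we shall use only $\eta=1$. We may assume that $N\ge c\eta^{-4}$ with a large $c$, since otherwise the assertions hold after enlarging their constants. Put
$$r=\eta h,\qquad \beta=1/(\eta s^2),\qquad L=sN^{1/4},\qquad \nu=sN^{-1/4}=LN^{-1/2}.$$
Then $Nr\ge1$, $L\ge1$ and $r\le N^{-1/2}\le\nu\le s^2$.

*The density.* Let $\ell=-g'/g$, where primes denote derivatives in $y$. By (1.1),
$$g(y+t|z)\ge g(y|z)\exp\{-t\ell(y|z)-ct^2\}.$$
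Integration in $y$ gives $\mathbf E(e^{-t\ell}|Z)\le e^{ct^2}$. Thus all conditional moments of $\ell$ are bounded, and so are the integrals of $|g^{(j)}|$, $j\le3$. Consequently $\sum_{m\in\mathbb Z}\sup_{[m,m+1]}|g^{(j)}|\le c$ for $j\le2$. Hence, for any function $\zeta$ with $\|\zeta\|_1<\infty$,
$$\Big|\frac{\partial^j}{\partial t^j}\int\zeta(y-t)\,g^{(k)}(y|z)\,dy\Big|\le c\|\zeta\|_1,\qquad j+k\le2. \tag{3.2}$$
In particular $Q''$ and $Q'''$ are bounded, and
$$\mathbf E Z\psi(\varepsilon)=0,\qquad \mathbf E ZZ^T\psi(\varepsilon)\ell=I. \tag{3.3}$$
Write $\ell_i=\ell(\varepsilon_i|Z_i)$ and
$$S_n=N^{-1/2}\sum_{i\le n}Z_i\ell_i,\qquad J_N=N^{-1}\sum_{i\le N}Z_iZ_i^T\ell_i',\qquad J=\mathbf EJ_N=\mathbf E ZZ^T\ell^2.$$
We have $\mathbf E|J_N-J|^2\le c/N$. By (3.3), $\Sigma$ and $J$ are nonsingular, and $\Sigma_0=\Sigma-J^{-1}$ is the covariance of $Z\psi(\varepsilon)-J^{-1}Z\ell$.

Fix $a$ such that $\psi^{(0)}$ vanishes outside $[-a,a]$ and $\psi$ is not a.e. constant on $[-a,a]$. Let $\mathcal Z$ be the set of $z$ for which $g(\cdot|z)\ge c_0$ on $[-a-1,a+1]$. We take $c_0>0$ so small that $A_0=\mathbf EZZ^T\mathbb I\{Z\in\mathcal Z\}$ is nonsingular.

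*The criterion on the whole space.* Let $\theta$ be smooth, compactly supported and equal to $1$ on the unit ball. Fix $\delta$ so small that (1.4) holds and the Hessian of
$$Q^*(t)=|t|^2/2+\theta(t/\delta)\big(Q(t)-|t|^2/2\big)$$
lies between $I/2$ and $2I$. Put $\Lambda(u)=NQ^*(N^{-1/2}u)$ and $\varkappa(u)=\Lambda(u)-NQ(N^{-1/2}u)$. The function $\varkappa$ has a bounded Hessian and vanishes for $|u|\le\delta N^{1/2}$. Hence $|\nabla\varkappa(u)|\le c|u|^3/N$. Define
$$f_i(u)=\rho(\varepsilon_i-N^{-1/2}Z_i^Tu)-\rho(\varepsilon_i),\qquad H_n=\varkappa+\sum_{i\le n}f_i,\qquad F_n=\min H_n .$$
Let $U_n$ be the lexicographically smallest minimizer of $H_n$, except that we put $U_N=T_N$ whenever $T_N$ minimizes $H_N$.

*Smoothing.* Let $\vartheta$ be a smooth even probability density which is positive exactly on $(-1,1)$. Put $\vartheta_r=r^{-1}\vartheta(\cdot/r)$, $\tilde\rho=\rho*\vartheta_r$, $\tilde\psi=\tilde\rho'$, $\tilde\Sigma=\mathbf E\tilde\psi^2(\varepsilon)ZZ^T$, and
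$$\tilde f_i(u)=\tilde\rho(\varepsilon_i-N^{-1/2}Z_i^Tu)-\rho(\varepsilon_i),\qquad \psi_i(u)=\tilde\psi(\varepsilon_i-N^{-1/2}Z_i^Tu),\qquad \tilde H_n=\varkappa+\sum_{i\le n}\tilde f_i .$$
Let $\langle\cdot\rangle_n$ denote the mean with respect to the Gibbs measure, which is the probability measure proportional to $e^{-\beta\tilde H_n(u)}du$. Set
$$\tilde F_n=-\beta^{-1}\ln\Big(s^{-d}\int e^{-\beta\tilde H_n}du\Big),\qquad \tilde U_n=\langle u\rangle_n,\qquad \xi_n=\tilde U_n-\Pi S_n,$$
where $\Pi$ is either $0$ or $J^{-1}$.

We need four facts, which are proved in the lemmas below. The first two are
$$|\Sigma-\tilde\Sigma|\le cs^2,\qquad \operatorname{tr}(\Sigma-\tilde\Sigma)\ge\omega^2(r)/c-cr, \tag{3.4}$$
$$\mathbf E|U_N|^2\le c,\qquad \mathbf P\{U_N\ne T_N\}\le cN^{-1/2}. \tag{3.5}$$
Third, if $\phi:\mathbb R^d\to\mathbb R$ has a bounded gradient and $|\nabla\phi(0)|+\|\nabla^2\phi\|_\infty\le1$, then
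$$\big|\mathbf E\phi(U_N-\Pi S_N)-\mathbf E\phi(\xi_N)\big|\le c\eta^{3/4}s^2+c(\eta)\big(s^3+\|\nabla\phi\|_\infty N^{-1/2}\big). \tag{3.6}$$
Fourth, there is a random matrix $D$ with $\operatorname{tr}D\ge0$ and $\mathbf E(s^2+|D|)(1+|\tilde U_N|)\le c(\eta)s^2$ such that
$$\big|\mathbf E\,\xi_N\phi(\xi_N)-\mathbf E(\tilde\Sigma-\Pi-D)\nabla\phi(\xi_N)\big|\le c(\eta)\nu \tag{3.7}$$
whenever $\phi$, $\nabla\phi$ and $\nabla^2\phi$ are bounded by $1$.

*Proof of (1.7).* Take $\eta=1$ and $\Pi=J^{-1}$. Let $G_0$ and $G_1$ be independent centered normal vectors with covariances $\Sigma_0$ and $J^{-1}$. For a Borel set $B$ put $\varphi(y)=\mathbf P\{y+G_1\in B\}$. The first three derivatives of $\varphi$ are bounded uniformly in $B$, and $\mathbf E\varphi(G_0)=\mathbf P\{G\in B\}$. The functions
$$\phi_k(y)=\int_0^1\mathbf E\,\partial_k\varphi\big(\tau y+\sqrt{1-\tau^2}\,G_0\big)\,d\tau$$
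satisfy Stein's equation
$$\varphi(y)-\mathbf E\varphi(G_0)=\sum_k\big(y_k\phi_k(y)-(\Sigma_0\nabla\phi_k(y))_k\big).$$
Therefore (3.7), (3.4) and (3.6) give
$$\big|\mathbf E\varphi(U_N-J^{-1}S_N)-\mathbf P\{G\in B\}\big|\le cs^2. \tag{3.8}$$

The vectors $Z_1,\dots,Z_N$ span $\mathbb R^d$ with probability $1-O(N^{-1})$, and we work on this event. Let $\mathcal G$ be the $\sigma$-field generated by these vectors and the least squares residuals. By (1.5), $t_N$ differs from the least squares estimator by a $\mathcal G$-measurable vector. Hence the residuals $\varepsilon_i^*=\varepsilon_i-Z_i^Tt_N$ are $\mathcal G$-measurable, and the conditional density of $T_N$ given $\mathcal G$ is
$$q(u)=\text{const}\cdot\prod_{i\le N}g(\varepsilon_i^*+N^{-1/2}Z_i^Tu\,|Z_i).$$
Put $m=-J^{-1}N^{-1/2}\sum_{i\le N}Z_i\ell(\varepsilon_i^*|Z_i)$, and let $q_m$ be the normal density with mean $m$ and covariance $J^{-1}$. By Taylor's formula, the vector
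$$\zeta:=\nabla\ln(q/q_m)(T_N)=J(T_N-m)-S_N$$
satisfies $|\zeta|\le|J_N-J||T_N|+cN^{-1/2}|T_N|^2$. By (3.5), $\mathbf E|T_N|^2\mathbb I\{|T_N|\le2N^{1/4}\}\le c$ and $\mathbf P\{|T_N|>N^{1/4}\}\le cN^{-1/2}$. Thus
$$\zeta^*:=|\zeta|\,\mathbb I\{|T_N|\le2N^{1/4}\}+\mathbb I\{|T_N|>N^{1/4}\}$$
has mean at most $cN^{-1/2}$.

We use the Gaussian inequality $\int|f-\int fq_m|\,q_m\le c\int|\nabla f|\,q_m$, see Pisier (1986). Apply it to $f=\theta_1q/q_m$, where $0\le\theta_1\le1$ is 1-Lipschitz, equals $1$ for $|u|\le N^{1/4}$ and vanishes for $|u|\ge2N^{1/4}$. This yields $\int|q-q_m|\le c\,\mathbf E(\zeta^*|\mathcal G)$. Since $m=T_N-J^{-1}S_N-J^{-1}\zeta$, we obtain, uniformly in $B$,
$$\mathbf P\{T_N\in B\}=\mathbf E\varphi(m)+O(N^{-1/2})=\mathbf E\varphi(U_N-J^{-1}S_N)+O(N^{-1/2}).$$
Together with (3.8) this proves (1.7).

*Proof of (1.8).* Take $\Pi=0$. Let $\pi$ be smooth and compactly supported, with $\pi(y)=y$ on $[-1,1]$. For $R\ge1$ put
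$$\pi_R(y)=R\,\pi(y/R),\qquad \varphi_k(y)=\Sigma_{kk}\pi_R'(y)-y\pi_R(y).$$
Apply the $k$-th coordinate of (3.7) to $\phi(u)=\pi_R(u_k)$ and sum over $k$. Since $|\pi_R'(y)-1|\le c|y|/R$ and $\operatorname{tr}D\ge0$,
$$\begin{aligned}\sum_k\mathbf E\varphi_k(\tilde U_{N,k})&\ge\sum_k\mathbf E(\Sigma-\tilde\Sigma+D)_{kk}\,\pi_R'(\tilde U_{N,k})-c(\eta)R\nu\\&\ge\operatorname{tr}(\Sigma-\tilde\Sigma)-c(\eta)(s^2/R+R\nu).\end{aligned}$$
Choose $R=R(\eta)$ so that $c(\eta)/R\le\eta^{3/4}$. We have $\varphi_k'(0)=0$, $|\varphi_k'|\le cR$ and $|\varphi_k''|\le c$, where $c$ does not depend on $R$. By (3.6) and (3.4),
$$\sum_k\mathbf E\varphi_k(U_{N,k})\ge\omega^2(r)/c-c\eta^{3/4}s^2-c(\eta)(s^3+\nu).$$
On the other hand, $\varphi_k$ has mean zero under $N(0,\Sigma_{kk})$, compact support and variation at most $cR^2$. By (3.5), the left side is at most $cR^2(\Delta_N+N^{-1/2})$. This proves (1.8).

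It remains to establish (3.4)–(3.7).

**Lemma 3.1.** *The inequalities (3.4) hold, and*
$$\|\psi-\tilde\psi\|_2+r\|\tilde\psi'\|_2+r^{-1}\|\rho-\tilde\rho\|_2\le cs, \tag{3.9}$$
$$\|\rho-\tilde\rho\|_\infty+r\|\tilde\psi\|_\infty+r^2\|\tilde\psi'\|_\infty\le cs\sqrt r,\qquad \|\tilde\psi\|_4^4\le c(\eta)L^2. \tag{3.10}$$

*Proof of Lemma 3.1.* Inequality (3.9) follows from $\omega(r)\le s$, $\int\vartheta_r'=0$ and
$$\tilde\rho(y)-\rho(y)=\int_0^r\vartheta_r(t)\int_0^t\big(\psi(y+t')-\psi(y+t'-t)\big)\,dt'\,dt.$$

Let $\bar\psi_t(y)$ be the average of $\psi$ over $[y,y+t]$. For $t\le1$ we have $\|\bar\psi_{2t}-\bar\psi_t\|_q\le t^{1/q-1/2}\omega(t)$ for $q=2$ and $q=\infty$, and hence for $q=4$. Also $\|\bar\psi_t\|_\infty\le c$ for $1\le t\le2$. By (1.6), $\omega(t)\le c\min\{1,(L^2t)^{1/3}\}$ for $t\ge h$. Summation over $t=2^kh$ gives
$$\|\bar\psi_h\|_\infty\le csh^{-1/2},\qquad \|\bar\psi_h\|_4\le cL^{1/2}.$$
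As $\|\psi-\bar\psi_h\|_2\le s$, it follows that $\int_{y-r}^{y+r}|\psi|\le cs\sqrt r$. This implies the first part of (3.10). The function $\zeta=(\psi-\bar\psi_h)*\vartheta_r$ satisfies $\|\zeta\|_2\le s$ and $\|\zeta\|_\infty\le csr^{-1/2}$. Therefore $\|\zeta\|_4^4\le cs^4/r\le cL^2/\eta$, which gives the second part.

For (3.4) we use the identity
$$\tilde\psi^2(y)=\int\psi^2(y-t)\vartheta_r(t)\,dt-\frac12\iint\big(\psi(y-t)-\psi(y-t')\big)^2\vartheta_r(t)\vartheta_r(t')\,dt\,dt'.$$
By (3.2), the first term contributes $\Sigma+O(r)$ to $\tilde\Sigma$, and the second contributes $O(s^2)$.

Let $\omega_0(t)$ be the $L_2(\mathbb R)$ norm of $\psi^{(0)}(\cdot+t)-\psi^{(0)}$. Restricting the mean of the second term to $Z\in\mathcal Z$, we get
$$\operatorname{tr}(\Sigma-\tilde\Sigma)\ge(cr)^{-1}\int_{-r}^r\omega_0^2-cr.$$
Averaging $\omega_0(t)\le\omega_0(t')+\omega_0(t-t')$ over $t'\in[0,r]$ gives $\omega_0^2(t)\le4r^{-1}\int_{-r}^r\omega_0^2$ for $0\le t\le r$. Finally, $\omega(r)\le\sup_{[0,r]}\omega_0+cr$. The lemma follows.

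Call a nonnegative random variable *tame* if it is a function of $X_1,\dots,X_{N-2}$ and its $q$-th moment is at most $c(q,b)\eta^{-b}$ for all $q,b>0$. Sums, products and positive powers of tame variables are tame, and so is $\ln(e/\eta)$. The letter $M$ denotes tame variables which are at least $1$ and may change from line to line.

Call a pair of functions *admissible* if it has the form
$$H=H_{N-2}+\sum_{i=N-1}^{N+1}\tau_if_i-\lambda^Tu,\qquad \tilde H=\tilde H_{N-2}+\sum_{i=N-1}^{N+1}\tau_i\tilde f_i-\lambda^Tu,$$
with $0\le\tau_i\le1$ and $|\lambda|\le s$. For such a pair define $F$, $\tilde F$ and $\langle\cdot\rangle$ as before. Write $x_y(u)=1+|u-y|/s$.

**Lemma 3.2.** *There is a random point $v=v(X_1,\dots,X_{N-2})$ with the following property. Put $x=x_v$. For every fixed $k$ there is a tame $M$ such that, for all admissible pairs and all minimizers $U$ of $H$,*
$$|v|+|F|+x(U)+\langle x^k\rangle\le M,\qquad |F-\tilde F|\le M\eta s^2. \tag{3.11}$$
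*Moreover, (3.5) holds.*

*Proof of Lemma 3.2.* For $\mathcal I\subset\{1,\dots,N-2\}$, let $\mathcal A_{\mathcal I}(u)$ and $\mathcal B_{\mathcal I}(u)$ be the centered sums over $i\in\mathcal I$ of $\nabla\tilde f_i(u)$ and of $f_i(u)-\tilde f_i(u)$, respectively. Put
$$K_{\mathcal I}(y)=|\mathcal A_{\mathcal I}(y)|+\sup_u\,x_y(u)^{-1/2}\Big(\frac{|\mathcal A_{\mathcal I}(u)-\mathcal A_{\mathcal I}(y)|}{s}+\frac{|\mathcal B_{\mathcal I}(u)|}{\eta s^2}\Big).$$
We omit the subscript for the full index set. By (3.10) and $Nr\ge1$, we have $|\nabla\tilde f_i|\le cs$ and $|f_i-\tilde f_i|\le c\eta s^2$. By (3.2), $N|\nabla\mathbf E(f_i-\tilde f_i)|\le cN^{1/2}r$ and $N|\mathbf E(f_i-\tilde f_i)|\le cNr^2$. Thus, uniformly over $u$ and admissible pairs,
$$\nabla\tilde H=\nabla\Lambda+\mathcal A+O(s),\qquad H-\tilde H=\mathcal B+O(\eta s^2). \tag{3.12}$$

First we bound $K_{\mathcal I}(y)$ at a fixed point $y$. By Bernstein's inequality, a centered sum of at most $N$ independent copies of $\zeta$ has $L_q(\mathbf P)$ norm at most $c(q)(N^{1/2}\|\zeta\|_{L_2}+\|\zeta\|_{L_\infty})$. Lemma 3.1 and (1.6) therefore give
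$$\|\mathcal A_{\mathcal I}(y)\|_{L_q}\le c(q),\qquad \|\mathcal A_{\mathcal I}(u)-\mathcal A_{\mathcal I}(y)\|_{L_q}\le c(q)s\,x_y(u)^{1/3},\qquad \|\mathcal B_{\mathcal I}(u)\|_{L_q}\le c(q)\eta s^2.$$
For $t\le1$, an increment of $\rho-\tilde\rho$ over a distance $t$ is at most $cst$ in the norm $\|\cdot\|_2$ and at most $cs\sqrt t$ uniformly. Hence we also get, for $|u-u'|\le c\eta s$,
$$\frac{\|\mathcal A_{\mathcal I}(u)-\mathcal A_{\mathcal I}(u')\|_{L_q}}{s}+\frac{\|\mathcal B_{\mathcal I}(u)-\mathcal B_{\mathcal I}(u')\|_{L_q}}{\eta s^2}\le c(q)\Big(\frac{|u-u'|}{\eta s}\Big)^{1/2}.$$
Divide $\mathbb R^d$ into cubes of side $\eta s$, and let $q>6d$. By Kolmogorov's chaining inequality, the supremum in $K_{\mathcal I}(y)$ over the cube with center $u$ has $q$-th moment at most $c(q)x_y(u)^{-q/6}$. Summing over the cubes,
$$\mathbf EK_{\mathcal I}^q(y)\le c(q)\eta^{-d}. \tag{3.13}$$

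Next, for $|\mathcal I|\ge N/3$, $|y|\le cN^{1/4}$ and $t\ge N^{-1/2}$,
$$\sup_z\mathbf P\{|\mathcal A_{\mathcal I}(y)-z|\le t\}\le ct^d. \tag{3.14}$$
Indeed, $\Sigma$ is nonsingular, so $\exp\{i\tau^TZ_1\psi(\varepsilon_1)\}$ has standard deviation at least $|\tau|/c$ for small $|\tau|$. The vector $Z_1\psi_1(y)$ is within $c\,\omega(cN^{-1/4})$ of $Z_1\psi(\varepsilon_1)$ in $L_2(\mathbf P)$. For large $N$ its characteristic function is therefore bounded in modulus by $e^{-|\tau|^2/c}$ on a fixed ball around $0$. By Esseen (1968), the probability of a unit ball is at most a constant times the integral of the modulus of the characteristic function over this fixed ball. For the sum of $|\mathcal I|$ copies this is at most $cN^{-d/2}$, and (3.14) follows by covering.

Let $v$ be a point of $s\mathbb Z^d$ nearest to a minimizer of $\tilde H_{N-2}$, with ties broken lexicographically. The gradient vanishes at the minimizer. So (3.12) and $|\nabla\Lambda(v)|\ge|v|/2$ imply
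$$|\nabla\Lambda(v)+\mathcal A(v)|\le cs(1+K(v)),\qquad |v|\le c(1+K(v)). \tag{3.15}$$
Let $m\ge1$. If $m<K(v)\le2m$, then one of at most $c(m/s)^d$ lattice points $y$ with $|y|\le cm$ satisfies both $K(y)>m$ and $|\nabla\Lambda(y)+\mathcal A(y)|\le csm$.

Split the indices into two halves. For one of them, $K_{\mathcal I}(y)>m/2$. Condition on that half and apply (3.14) to the other. The second event then has conditional probability at most $c(sm)^d$; for $m>N^{1/4}$ this is trivial because $sm\ge1$. By (3.13),
$$\mathbf P\{m<K(v)\le2m\}\le c(q)\eta^{-d}m^{2d-q}.$$
Thus $\mathbf EK^q(v)\le c(q)\eta^{-d}$ for every $q$. By Jensen's inequality $K(v)$ is tame, and so is $|v|$.

From (3.12) and (3.15) we now have
$$|\nabla\tilde H(u)-\nabla\Lambda(u)+\nabla\Lambda(v)|\le Msx^{1/2},\qquad |H-\tilde H|\le M\eta s^2x^{1/2}.$$
Consequently both $H(u)-\tilde H(v)$ and $\tilde H(u)-\tilde H(v)$ lie between $|u-v|^2/4-Ms^2x^{3/2}$ and $|u-v|^2+Ms^2x^{3/2}$. As $H(0)=0$, this gives $|F|\le M$. It also gives a tame $M_1$ such that all minimizers of $H$ and $\tilde H$ lie in $\{x\le M_1\}$, and $\tilde H-\min\tilde H\ge s^2x^2/16$ outside this set.

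On $\{x\le M_1+1\}$ we have $|\nabla\tilde H|\le Ms$ and $|H-\tilde H|\le M\eta s^2$. Hence $|F-\min\tilde H|\le M\eta s^2$, and
$$\int e^{-\beta(\tilde H-\min\tilde H)}du\ge(\eta s/M)^d,\qquad \int_{x>M_1}x^ke^{-\beta(\tilde H-\min\tilde H)}du\le c(k)(\eta s)^d .$$
The first integral is also at most $Ms^d$. The rest of (3.11) follows.

Finally, $H_N$ does not depend on $\eta$, so for (3.5) we may take $\eta=1$. All minimizers of $H_N$ have norm at most $M$, and $\mathbf P\{M>\delta N^{1/2}\}\le c/N$. On the ball $|u|\le\delta N^{1/2}$ we have $H_N(u)=N(Q_N(N^{-1/2}u)-Q_N(0))$. Now (1.4) gives (3.5).

*Adding one observation.* Let $n\in\{N-1,N,N+1\}$, and let $\mathbf E_n$ denote integration with respect to $X_n$. We write $O_*(\zeta)$ for a quantity of norm at most $c(\eta)M\zeta$. The factor $M$ can be taken out of $\mathbf E_n$, and its moments are absorbed in $c(\eta)$. Put
$$\Theta_n=\int\big|\tilde\psi'(\varepsilon_n-N^{-1/2}Z_n^Tv+y)\big|\,(1+|y|/h)^{-2}dy,\qquad \Psi_n=1+|\ell_n|+|\psi_n(v)|+\Theta_n .$$
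Then
$$|\psi_n(u)-\psi_n(v)|\le c\Theta_nx^2,\qquad \big|\tilde f_n(u)-\tilde f_n(v)+N^{-1/2}\psi_n(v)Z_n^T(u-v)\big|\le ch\Theta_nx^3. \tag{3.16}$$
By (3.2) and Minkowski's inequality, $\mathbf E_n\Theta_n^q\le c(2h\|\tilde\psi'\|_q)^q$. Lemma 3.1 and the Cauchy–Schwarz inequality give
$$\mathbf E_n\Theta_n^2\le c(\eta)s^2,\qquad \mathbf E_n\Psi_n^{2+j}\le c(\eta)L^j\quad(j=0,1,2),\qquad \mathbf E_n\Psi_n^2\Theta_n\le c(\eta)Ls. \tag{3.17}$$

Let $[a_1;\dots;a_k]$ denote the joint cumulant of functions of $u$ under the Gibbs measure, and let a subscript indicate the sample size. Along admissible pairs,
$$\partial\tilde F/\partial\tau_n=\langle\tilde f_n\rangle,\qquad \partial[a_1;\dots;a_k]/\partial\tau_n=-\beta[a_1;\dots;a_k;\tilde f_n].$$
Cumulants of order at least two do not change when constants are added to their arguments. By (3.11) and (3.16), a cumulant of $j$ coordinates of $u$ and $k$ copies of $\tilde f_n$, with $j+k\ge2$, is therefore $O_*(s^jh^k\Psi_n^k)$. Replacing the copies of $\tilde f_n$ by the linear function in (3.16) changes it by $O_*(s^jh^k\Psi_n^{k-1}\Theta_n)$.

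Taylor's formula in $\tau_n$ now gives
$$|\tilde U_n-\tilde U_{n-1}|+|\xi_n-\xi_{n-1}|=O_*(N^{-1/2}\Psi_n),\qquad \tilde\gamma_n:=\langle\tilde f_n\rangle_{n-1}-(\tilde F_n-\tilde F_{n-1})=O_*(N^{-1}\Psi_n^2), \tag{3.18}$$
$$\tilde U_n-\tilde U_{n-1}=-\beta[u;\tilde f_n]_{n-1}+O_*(N^{-1/2}s\Psi_n^2), \tag{3.19}$$
$$\tilde U_n-\tilde U_{n-1}=-\beta[u;\tilde f_n]_{n-1}+\tfrac12\beta^2[u;\tilde f_n;\tilde f_n]_{n-1}+O_*(N^{-1}L^{-2}\Psi_n^3). \tag{3.20}$$
These formulas remain true if a term $-\lambda^Tu$, $|\lambda|\le s$, is added to both criteria.

Choose a smooth function $w_0$, supported in $[-a,a]$, with $\int w_0=0$ and $\int w_0\psi=1$. The vectors
$$w_i=A_0^{-1}Z_i\,\mathbb I\{Z_i\in\mathcal Z\}\,w_0(\varepsilon_i)/g(\varepsilon_i|Z_i),\qquad i\ge1,$$
are bounded and centered. The function $t\mapsto\int w_0(y)\rho(y-t)\,dy$ has derivative $-1$ at zero and a bounded second derivative. Therefore
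$$N^{1/2}\,\mathbf Ew_nf_n(u)\quad\text{and}\quad N^{1/2}\,\mathbf Ew_n\tilde f_n(u)\quad\text{both equal}\quad-u+O\big(N^{-1/2}(1+|u|^2)\big). \tag{3.21}$$
Put $W_n=N^{-1/2}\sum_{i\le n}w_i$. Let $R_n$ be an integrable symmetric function of $X_1,\dots,X_n$, and let $R_{n-1}$ be integrable and independent of $X_n$. Then
$$(N/n)\,\mathbf EW_nR_n=N^{1/2}\,\mathbf Ew_n(R_n-R_{n-1}). \tag{3.22}$$

**Lemma 3.3.** *For every tame $M$,*
$$N^{1/2}\,\mathbf EM|\xi_{N+1}-\xi_N|\le c\eta^{-1/4}+c(\eta)s,\qquad \mathbf E|U_N-\tilde U_N|^2\le c\eta^{3/4}s^2+c(\eta)s^3 .$$

*Proof of Lemma 3.3.* For $|\lambda|\le s$, let $F(\lambda)$, $\tilde F(\lambda)$ and $C(\lambda)=\beta\operatorname{tr}[u;u^T]$ refer to the pair $H_N-\lambda^Tu$, $\tilde H_N-\lambda^Tu$. Apply (3.22) with $n=N+1$ to the coordinates of the Gibbs means with this $\lambda$, and take the trace. By (3.19) and (3.21), the right side is $\mathbf EC(\lambda)+O_*(s)$. By (3.11) and the Cauchy–Schwarz inequality, the left side is at most $c\eta^{-1/8}$. Also $0\le\eta C(\lambda)\le M'$ for a tame $M'$. Splitting according to whether $M\le\eta^{-1/8}$, we get
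$$\mathbf EMC(\lambda)\le\eta^{-1/8}\,\mathbf EC(\lambda)+\mathbf EM^9M'\le c\eta^{-1/4}+c(\eta)s. \tag{3.23}$$
By (3.19) and (3.16), with $n=N+1$,
$$N^{1/2}|\xi_{n}-\xi_N|\le c\,C(0)|\psi_n(v)|+c|\ell_n|+O_*(\Theta_n+s\Psi_n^2).$$
Since $\mathbf E_n|\psi_n(v)|\le c$, the first assertion follows from (3.23) and (3.17).

Let $e$ be a coordinate vector or its negative, and let $y=e^T(U_N-\tilde U_N)$. Choose $M$ so that $y\le Ms$ and (3.11) holds, and put $\mathcal E=M\eta s^2$. For $0<t\le s$ let $\bar C(t)=\int_0^1C(\tau te)\,d\tau$. Then
$$F(te)\le F(0)-te^TU_N,\qquad \tilde F(te)\ge\tilde F(0)-te^T\tilde U_N-t^2\bar C(t).$$
Hence $ty\le2\mathcal E+t^2\bar C(t)$. If $sy\ge4\mathcal E$, choose $t=2^{-k}s$, $k\ge0$, with $4\mathcal E\le ty<8\mathcal E$. Then $t\ge\eta s$ and $y^2\le2ty\,\bar C(t)\le16\,\mathcal E\,\bar C(t)$. In all cases
$$\max\{y,0\}^2\le16M^2\eta^2s^2+16M\eta s^2\sum_{k\ge0:\ 2^{-k}\ge\eta}\bar C(2^{-k}s).$$
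The number of terms is tame, so (3.23) gives the second assertion.

**Lemma 3.4.** *Inequality (3.6) holds.*

*Proof of Lemma 3.4.* Put $P_j=\nabla\phi(\xi_j)$. By Taylor's formula and Lemma 3.3, it suffices to bound $\mathbf EP_N^T(U_N-\tilde U_N)$. Let $n=N+1$ and $R_j=F_j-\tilde F_j$. Applying (3.22) to the coordinates of $R_nP_n$, we get
$$N^{1/2}\,\mathbf E(R_n-R_N)\,w_n^TP_N=\frac Nn\,\mathbf ER_nW_n^TP_n-N^{1/2}\,\mathbf ER_nw_n^T(P_n-P_N). \tag{3.24}$$
We have $|R_n|\le M\eta s^2$ and $|P_n|\le1+|\xi_n|$. By Lemma 3.3, the right side is at most $c\eta^{3/4}s^2+c(\eta)s^3$ in absolute value.

On the left side write
$$R_n-R_N=f_n(U_N)-\langle\tilde f_n\rangle_N-\gamma+\tilde\gamma_n,\qquad \gamma=f_n(U_N)-(F_n-F_N).$$
By (3.21), the first two terms contribute $-\mathbf EP_N^T(U_N-\tilde U_N)+O_*(\|\nabla\phi\|_\infty N^{-1/2})$. By (3.18), $\mathbf E|\tilde\gamma_n|\le c(\eta)/N$. Since $U_N$ and $U_n$ are minimizers,
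$$0\le\gamma\le f_n(U_N)-f_n(U_n).$$
By independence, $\mathbf Ef_n(U_N)=\mathbf EQ(N^{-1/2}U_N)$. By symmetry, $\mathbf Ef_n(U_n)=n^{-1}\mathbf E(F_n-\varkappa(U_n))$. Both are $O_*(N^{-1})$ by (3.11). Hence $\mathbf E\gamma\le c(\eta)/N$, and (3.24) proves the lemma.

**Lemma 3.5.** *There is a random matrix $D=O_*(s^2)$ with $\operatorname{tr}D\ge0$ for which (3.7) holds.*

*Proof of Lemma 3.5.* Write $Z=Z_N$, $\ell=\ell_N$, $\Psi=\Psi_N$, $\Theta=\Theta_N$, $\Phi=\phi(\xi_N)$ and $P_j=\nabla\phi(\xi_j)$. Let $\partial_i$ denote the derivative in $\varepsilon_i$. Integration by parts in $u$ gives
$$\langle\nabla\tilde H_N\rangle_N=0,\qquad \beta[\nabla\tilde H_N;u^T]_N=I,\qquad\text{where}\quad \nabla\tilde H_N=\nabla\varkappa-N^{-1/2}\sum_{i\le N}Z_i\psi_i. \tag{3.25}$$

*Step 1. The estimating equation with one observation left out.* By (3.25) and symmetry, $N^{1/2}\,\mathbf EZ\langle\psi_N\rangle_N\Phi=O_*(N^{-1})$. Furthermore,
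$$\partial_N\tilde\gamma_N=\langle\psi_N\rangle_{N-1}-\langle\psi_N\rangle_N,\qquad \partial_N\tilde U_N=-\beta[u;\psi_N]_N=O_*(\Theta/s).$$
Integrating by parts in $\varepsilon_N$, and using (3.18) and (3.17), we get
$$N^{1/2}\,\mathbf EZ(\partial_N\tilde\gamma_N)\Phi=N^{1/2}\,\mathbf EZ\tilde\gamma_N(\ell\Phi-\partial_N\Phi)=N^{-1/2}\,\mathbf E\,O_*(\Psi^3+\Psi^2\Theta/s)=O_*(\nu).$$
Thus $N^{1/2}\,\mathbf EZ\langle\psi_N\rangle_{N-1}\Phi=O_*(\nu)$.

*Step 2. Equivariance.* By (3.25),
$$N^{-1/2}\sum_iZ_i\,\partial_i\tilde U_N^T=I-\beta[\nabla\varkappa;u^T]_N=I+O_*(N^{-1/2}).$$
Also $N^{-1/2}\sum_iZ_i\,\partial_iS_N^T=J_N$. Integration by parts in each $\varepsilon_i$ gives
$$N^{1/2}\,\mathbf EZ\ell\Phi=\mathbf ES_N\Phi=(I-J\Pi)\,\mathbf EP_N+O_*(N^{-1/2}). \tag{3.26}$$
Put $\chi(u)=Z\psi_N(u)-\tilde\Sigma Z\ell$ and $\bar\chi=\langle\chi\rangle_{N-1}$. Steps 1 and 2 show that
$$N^{1/2}\,\mathbf E\bar\chi\Phi=-\tilde\Sigma(I-J\Pi)\,\mathbf EP_N+O_*(\nu). \tag{3.27}$$

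*Step 3. A second evaluation of (3.27).* By (3.2) and (3.3),
$$N^{1/2}\,\mathbf E_N\bar\chi=-\tilde U_{N-1}+O_*(N^{-1/2}),\qquad \mathbf E_N\bar\chi\ell Z^T=I-\tilde\Sigma J+O_*(N^{-1/2}).$$
Moreover $\bar\chi=O_*(\Psi)$, and
$$\Phi=\phi(\xi_{N-1})+(\xi_N-\xi_{N-1})^TP_{N-1}+O_*(N^{-1}\Psi^2).$$
Insert (3.20) and bound the remainders by (3.17). This gives
$$N^{1/2}\,\mathbf E\bar\chi\Phi=-\mathbf E\tilde U_{N-1}\phi(\xi_{N-1})+\mathbf E\big(I_1+I_2-(I-\tilde\Sigma J)\Pi\big)P_{N-1}+O_*(\nu), \tag{3.28}$$
where
$$I_1=-N^{1/2}\beta\,\mathbf E_N\bar\chi\,[u^T;\tilde f_N]_{N-1},\qquad I_2=\tfrac12N^{1/2}\beta^2\,\mathbf E_N\bar\chi\,[u^T;\tilde f_N;\tilde f_N]_{N-1}.$$

*Step 4. The term $I_1$.* Let $u,u'$ be independent under $\langle\cdot\rangle_{N-1}$, and let $z=u-u'$. Writing $\tilde f_N(u)-\tilde f_N(u')$ as the integral of its gradient, we have
$$I_1=\beta\int_0^1\Big\langle\mathbf E_N\big(\chi(u')\psi_N(u'+\tau z)Z^T\big)\,z\,(u-\tilde U_{N-1})^T\Big\rangle_{N-1}d\tau .$$
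Define
$$\Gamma(z)=\tfrac12\,\mathbf E\,ZZ^T\big(\psi_N(z/2)-\psi_N(-z/2)\big)^2 .$$
This matrix is nonnegative definite and even in $z$, and $|\Gamma(z)|\le cs^2(1+|z|/s)$ by (1.6). Use the identity $2yy'=y^2+y'^2-(y-y')^2$, together with (3.2) and (3.3). Up to errors $O(N^{-1/2}(1+|u'|+|u''|))$, we obtain
$$\mathbf E_NZZ^T\psi_N(u')\psi_N(u'')=\tilde\Sigma-\Gamma(u''-u'),\qquad \mathbf E_NZZ^T\ell\,\psi_N(u'')=I.$$
The terms $\tilde\Sigma$ therefore cancel in $I_1$. Symmetrizing in $u$ and $u'$, we get
$$I_1=-D+O_*(N^{-1/2}),\qquad D=\frac\beta2\int_0^1\big\langle\Gamma(\tau z)\,zz^T\big\rangle_{N-1}\,d\tau .$$
Clearly $\operatorname{tr}D\ge0$, and $D=O_*(s^2)$ by (3.11).

*Step 5. The term $I_2$.* Replace $\bar\chi$ by $\chi(v)$, and $\tilde f_N$ by the linear function in (3.16). The error is $O_*(N^{-1/2}s^{-1}\mathbf E_N\Psi^2\Theta)=O_*(\nu)$. What remains is
$$\tfrac12N^{-1/2}\sum_{k,l}\mu_{kl}(v)\,\beta^2[u^T;u_k;u_l]_{N-1},\qquad \mu_{kl}(v)=\mathbf E_N\,\chi(v)\psi_N^2(v)(ZZ^T)_{kl}.$$
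By (3.10), $\|\tilde\psi\|_3^3\le c(\eta)L$. So (3.2) gives $|\mu_{kl}(0)|\le c(\eta)L$ and $\mu_{kl}(v)-\mu_{kl}(0)=O_*(LN^{-1/2})$. Since $\beta^2[u^T;u_k;u_l]=O_*(s^{-1})$, we may replace $\mu_{kl}(v)$ by the nonrandom vector $\mu_{kl}(0)$. Hence $\mathbf EI_2P_{N-1}=O_*(\nu)$ will follow from
$$\mathbf E\,\beta^2[u_j;u_k;u_l]_{N-1}\,P_{N-1,j}=O_*(1). \tag{3.29}$$

To prove (3.29), apply (3.22) with $n=N-1$ to $R_n=\beta[u_j;u_k]_nP_{n,j}$. The left side is $O_*(1)$, because $R_n=O_*(1)$. Taylor's formula in $\tau_n$, together with $N^{-1/2}s^{-2}\le1$, gives
$$N^{1/2}(R_n-R_{n-1})=-N^{1/2}\beta^2[u_j;u_k;\tilde f_n]_{n-1}\,P_{n-1,j}+O_*(\Psi_n^2).$$
By (3.21), the $l$-th coordinate of the right side of (3.22) is thus
$$\mathbf E\,\beta^2[u_j;u_k;u_l]_{n-1}\,P_{n-1,j}+O_*(1).$$
Changing the index $n-1$ to $n$ changes the integrand by $O_*(N^{-1/2}s^{-2}\Psi_n)$. This proves (3.29).

*Step 6. Conclusion.* Substitute Steps 4 and 5 in (3.28). By (3.18), we may replace $\tilde U_{N-1}$, $\xi_{N-1}$ and $P_{N-1}$ by their versions with index $N$, at the cost $O_*(N^{-1/2})$. Comparison with (3.27) gives
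$$\mathbf E\tilde U_N\Phi=\mathbf E(\tilde\Sigma-\Pi-D)P_N+O_*(\nu).$$
For both choices of $\Pi$ we have $\Pi(I-J\Pi)=0$. So $\Pi\,\mathbf ES_N\Phi=O_*(N^{-1/2})$ by (3.26), and (3.7) follows. This completes the proof of the lemma and of Theorem 1.2.

## 4. Appendix

We take $t_0=0$ throughout.

**Lemma 4.1.** *In the setting of Section 2, assume (1.2) and (2.1). Let $\rho$ be even, nonconstant and nondecreasing on $[0,\infty)$, with $\mathbf E\rho^2(\varepsilon)<\infty$. Then (1.3) and (1.4) hold.*

*Proof of Lemma 4.1.* Assume that $\rho(0)=0$. By symmetry $Q'(0)=0$. The function $\psi\ell$ is nonnegative and not a.e. zero, so $A=\mathbf E\psi(\varepsilon)\ell\cdot\mathbf EZZ^T$ is positive definite.

Put $\rho_b=\min\{\rho,b\}=\int_0^b\mathbb I\{\rho>y\}\,dy$. For $y>0$, the probability $\mathbf P\{|\varepsilon-m|>y\}$ is strictly increasing in $|m|$. Therefore $\mathbf E\rho_b(\varepsilon-Z^Tt)$ is nondecreasing along rays from the origin, and $Q(t)>0$ for $t\ne0$. Fix $\delta>0$. By Dini's theorem on the sphere $|t|=\delta$, there are $b$ and $b'>0$ such that
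$$\inf_{|t|\ge\delta}\mathbf E\rho_b(\varepsilon-Z^Tt)>\mathbf E\rho(\varepsilon)+2b'.$$
The sets $\{\rho(\varepsilon-Z^Tt)>y\}$ are complements of slabs in $\mathbb R^{d+1}$, and so form a Vapnik–Chervonenkis class. Hence, outside an event of exponentially small probability, the empirical means of $\rho_b(\varepsilon-Z^Tt)$ are within $b'$ of their expectations for all $t$, see Pollard (1984, Chapter II). By Chebyshev's inequality, $Q_N(0)\le\mathbf E\rho(\varepsilon)+b'$ with probability $1-O(N^{-1})$. On the intersection of these events, $Q_N(t)>Q_N(0)$ for all $|t|\ge\delta$. This gives (1.4).

*Proof of Proposition 2.1.* Finite cubic variation implies that, for $t>0$,
$$\int|\psi^{(0)}(y+t)-\psi^{(0)}(y)|^3dy=\int_0^t\sum_{j\in\mathbb Z}|\psi^{(0)}(y+jt+t)-\psi^{(0)}(y+jt)|^3dy\le ct.$$
Hence $\omega(h)=O(h^{1/3})$, and Theorem 1.1 applies. The four named scores have bounded variation. For the two skipped estimators, Lemma 4.1 gives (1.3) and (1.4).

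For the quantile and Huber losses, $Q$ is convex and tends to infinity, so it has a minimum point. The matrix $A$ equals $\mathbf E\,g(0|Z)ZZ^T$ and $\mathbf E\,\mathbb I\{|\varepsilon|<k\}ZZ^T$, respectively, where $k$ is Huber's constant. Both are positive definite. The functions $Q_N$ are uniformly Lipschitz. Chebyshev's inequality on a finite net therefore shows that $Q_N>Q_N(0)$ on the sphere $|t|=\delta$ with probability $1-O(N^{-1})$. Convexity then gives (1.4).

*Proof of Proposition 2.2.* The score $\psi(y)=p|y|^{p-1}\operatorname{sign}y$ satisfies (1.2), and Lemma 4.1 applies. By scaling,
$$\int_{\mathbb R}\big(\psi(y+t)-\psi(y)\big)^2dy=c(p)|t|^{2p-1},\qquad 0<c(p)<\infty .$$
As $t\to0$, the region $|y|>1/2$ contributes $O(t^2)$. Hence $\omega(h)\asymp h^\alpha$ with $\alpha=p-1/2$. Apply Theorem 1.1 if $\alpha\ge1/3$, and Corollary 1.4 otherwise.

*Proof of the statements of Example 2.3.* Let $W$ denote the sum of the series. It is odd and 1-periodic, vanishes at the integers, is bounded by $(2^\alpha-1)^{-1}$, and is Hölder continuous of order $\alpha$. Thus $\psi$ is odd, nonnegative on $[0,\infty)$ and Hölder continuous of order $\alpha$. So Lemma 4.1 applies, and $\omega(h)\le ch^\alpha$. For $t=2^{-j}$, $j\ge1$, Parseval's identity gives
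$$\int_1^2\big(W(y+t)-W(y)\big)^2dy\ge2t^{2\alpha}.$$
The interval $[2-t,2]$ contributes only $O(t^{1+2\alpha})$. Hence $\omega(h)\asymp h^\alpha$, and Corollary 1.4 gives the rate.

## References

Bentkus, V., Bloznelis, M. and Götze, F., *A Berry–Esseen bound for M-estimators*, Scand. J. Statist. **24** (1997), 485–502.

Cai, Z.-J., Yang, J.-C. and Zhang, Z.-S., *Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance* (2026), arXiv:2610.10022.

Chernozhukov, V. and Hong, H., *An MCMC approach to classical estimation*, J. Econometrics **115** (2003), 293–346.

Constantin, P., E, W. and Titi, E. S., *Onsager's conjecture on the energy conservation for solutions of Euler's equation*, Comm. Math. Phys. **165** (1994), 207–209.

Esseen, C. G., *On the concentration function of a sum of independent random variables*, Z. Wahrsch. verw. Gebiete **9** (1968), 290–308.

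Fisher, R. A., *Two new properties of mathematical likelihood*, Proc. Roy. Soc. London A **144** (1934), 285–307.

Götze, F., *On the rate of convergence in the multivariate CLT*, Ann. Probab. **19** (1991), 724–739.

Huber, P. J., *The behavior of maximum likelihood estimates under nonstandard conditions*, Proc. Fifth Berkeley Symp. Math. Statist. Probab., vol. 1, 1967, pp. 221–233.

Lai, P. Y. and Lee, S. M. S., *An overview of asymptotic properties of $L_p$ regression under general classes of error distributions*, J. Amer. Statist. Assoc. **100** (2005), 446–458.

Mukherjee, S., Niyogi, P., Poggio, T. and Rifkin, R., *Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization*, Adv. Comput. Math. **25** (2006), 161–193.

Pfanzagl, J., *The Berry–Esseen bound for minimum contrast estimates*, Metrika **17** (1971), 82–91.

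Pisier, G., *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math., vol. 1206, Springer, 1986, pp. 167–241.

Pollard, D., *Convergence of Stochastic Processes*, Springer, New York, 1984.

Pollard, D., *New ways to prove central limit theorems*, Econometric Theory **1** (1985), 295–313.

Portnoy, S., *Nearly root-n approximation for regression quantile processes*, Ann. Statist. **40** (2012), 1714–1736.

Schulz, U., Villain, J., Brézin, E. and Orland, H., *Thermal fluctuations in some random field models*, J. Statist. Phys. **51** (1988), 1–27.

Shao, Q.-M. and Zhang, Z.-S., *Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms*, Bernoulli **28** (2022), 1548–1576.

Talagrand, M., *Mean Field Models for Spin Glasses*, vol. I, Springer, Berlin, 2011.
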